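\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\XX}{\mathbb X}
\newcommand{\DD}{\mathbb D}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\JJ}{\mathfrak J}
\newcommand{\tU}{\widetilde U}
\newcommand{\tu}{\widetilde u}
\newcommand{\hU}{\widehat U}
\newcommand{\hu}{\widehat u}
\newcommand{\fa}{\mathrm a}
\newcommand{\fb}{\mathrm b}
\newcommand{\fc}{\mathrm c}
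\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Control of the damped Navier--Stokes--Voigt equations in bounded domains]
{Optimality Conditions for the 3D Damped Navier--Stokes--Voigt Equations in Bounded Domains with an Arbitrary Damping Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed control of the 3D Navier--Stokes--Voigt equations with damping $\beta|u|^{r-1}u$ and no-slip conditions in a smooth bounded domain. The cost consists of an enstrophy tracking term with weight $\kappa>0$ and a control energy with weight $\lambda\ge0$. In this setting, optimality conditions were known for $r=1$ and $2\le r\le5$. We treat every $r\ge1$, for initial velocities in $H^1$ if $r\le5$ and in $H^{3/2-2/(r-1)}$ if $r>5$. We prove global well-posedness, with strong solutions for $H^2$ data, and first-order necessary conditions. For $r=1$ and $r\ge2$ we give criteria for global optimality and, for box constraints and $\lambda>0$, second-order conditions without a gap. For $1<r<2$ the same is proved under additional integrability conditions near the zeros of the velocity, and an example shows that these cannot be omitted. For $r\ge3$ and $0<\lambda\le\kappa$, a stationary control is the unique global minimizer whenever the norm of its adjoint state in $L^\infty(0,T;L^{3(r-1)/2})$ is at most $c_0\kappa(\lambda/\kappa)^{(r-2)/(2r-2)}$, where $c_0$ depends only on the domain, $\beta$ and $r$. The order of this threshold is sharp as $\lambda/\kappa\to0$.
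\end{abstract}
\maketitle

\section{Introduction}

Control problems for viscous flows are not convex. One therefore needs to know both that an optimal force satisfies an optimality system and when a solution of that system is optimal. We address these questions for the damped Navier--Stokes--Voigt equations
\begin{equation}\label{state}
\text{(NSVD)}\quad\left\{
\begin{aligned}
&u_t-\mu\Delta u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi+\alpha u+\beta f(u)=U\quad\text{in }\Omega_T,\\
&\nabla\cdot u=0\ \text{ in }\Omega_T,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=u_0 .
\end{aligned}\right.
\end{equation}
Here $\Omega\subset\R^3$ is a bounded domain with $C^\infty$ boundary, $\Omega_T=\Omega\times(0,T)$, the constants $\mu,\nu,\alpha,\beta$ are positive, and $f(u)=|u|^{r-1}u$ with $r\ge1$. The velocity $u$ and the pressure $\pi$ are driven by the control $U\in\mathcal U:=L^2(\Omega_T)^3$.

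For $\alpha=\beta=0$, system \eqref{state} is Oskolkov's model of a Kelvin--Voigt fluid \cite{Os}, whose optimal control was studied by Anh and Nguyet \cite{AN}. For $\mu=0$ it is the convective Brinkman--Forchheimer system. Mohan \cite{Mo} treated its control in two dimensions for $r=1,2,3$, with second-order conditions for $r=3$. Kinra and Cipriano \cite{KC} recently obtained first-order conditions in three-dimensional bounded domains for $r=3$, under a restriction on the coefficients. Weak solutions of the full system were constructed by Anh and Trang \cite{AT}.

We write $\|\cdot\|$ for the norm of $L^2(\Omega_T)$; the spaces $\HH$ and $\VV$ are recalled in Section \ref{S2}. Given $u_d\in L^2(0,T;\VV)$, $\kappa>0$, $\lambda\ge0$ and a nonempty closed convex set $\Uad\subset\mathcal U$, we consider the problem
\[
\text{(OCP)}\qquad\text{minimize}\quad
\JJ(U):=\frac\kappa2\|\nabla(u_U-u_d)\|^2+\frac\lambda2\|U\|^2\quad\text{over }U\in\Uad,
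\]
where $u_U$ solves \eqref{state}. The first norm equals $\|\operatorname{curl}(u_U-u_d)\|$. The main examples of admissible sets are the \emph{box}
\begin{equation}\label{box}
\{U\in\mathcal U:\ U_{\min}\le U\le U_{\max}\ \text{componentwise a.e.}\},\qquad U_{\min},U_{\max}\in L^\infty(\Omega_T)^3,
\end{equation}
and its intersection with $L^2(0,T;\HH)$, which we call the \emph{solenoidal box}.

The closest earlier work is that of Kumarasamy \cite{Ku}, who posed (OCP) on the solenoidal box. With periodic boundary conditions and $H^2$ initial data, that paper gives first-order conditions for $r=1$ and $r\ge2$, and a second-order sufficient condition for $r\ge3$. Its final result \cite[Theorem 7.1]{Ku} states, for $r=1$ and $r\ge2$, that a stationary control with a small adjoint state is globally optimal. For $r>2$ the required smallness involves a bound for all admissible states. In bounded domains, the first-order and global conditions of \cite{Ku} are limited to $r=1$ and $2\le r\le5$. The reason is that strong solutions were not available: testing with $\Delta u$ leaves a pressure term on the boundary \cite[Section 3.1]{Ku}. We know of no later work that removes this limitation.

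Our results hold for $u_0\in\VV\cap H^{s_r}(\Omega)^3$, where
\[
s_r=1\quad(1\le r\le5),\qquad s_r=\frac32-\frac2{r-1}\quad(r>5).
\]
They are as follows.
\begin{enumerate}
\item For every $r\ge1$, system \eqref{state} is globally well posed, and $H^2$ data give strong solutions (Theorem \ref{wp}). The control-to-state map is of class $C^1$, and local minimizers satisfy a variational inequality with a unique adjoint state (Theorem \ref{foc}).
\item Let $r=1$ or $r\ge2$, and $\lambda>0$. We give a second-order sufficient condition which, for the box \eqref{box}, is equivalent to quadratic growth (Theorem \ref{soc}). This includes the Forchheimer law $r=2$, where $\JJ$ need not be twice differentiable and the set on which the fluid is at rest contributes a non-quadratic term.
\item Global optimality criteria hold in bounded domains for $r=1$ and all $r\ge2$ (Theorem \ref{goc}). For $\lambda>0$ no bound on the competing states is needed. If $r\ge3$ and $0<\lambda\le\kappa$, it suffices that the adjoint state $\varphi$ satisfies
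\begin{equation}\label{threshold}
\|\varphi\|_{L^\infty(0,T;L^{3(r-1)/2}(\Omega))}\le c_0(\Omega,\beta,r)\,\kappa\,(\lambda/\kappa)^{\frac{r-2}{2(r-1)}} .
\end{equation}
This threshold does not depend on $T,\mu,\nu,\alpha,u_0,u_d$ or $\Uad$. For small $\lambda/\kappa$ it is optimal up to a constant factor (Theorem \ref{sharp}).
\item For $1<r<2$, the second-order and global conditions hold under additional assumptions on $|u|^{r-2}|\varphi|$. Without them, a stationary control with an arbitrarily small adjoint state need not even be locally optimal (Theorem \ref{counter}).
\end{enumerate}

Several ideas come from earlier work. Estimating tangential derivatives and then applying an anisotropic embedding is the strategy of Kalantarov and Zelik \cite{KZ} and Stone and Zelik \cite{SZ} for $\mu=0$. We carry it out with finite differences built from the Piola transform, a classical device for flows in moving domains \cite{IW}; see \cite{KR} for another approach to solenoidal differences. In this way the pressure never appears, fractional regularity suffices, and no second normal derivative has to be estimated. The global optimality argument goes back to Ahmad Ali, Deckelnick and Hinze \cite{AA,AA2}, who treated scalar elliptic equations. In particular, the interpolation of the Taylor remainder against the monotone term is theirs. Here we must also absorb the convection, and we prove that the resulting order is sharp. Taylor-type expansions as a substitute for second derivatives were used by Clason, Nhu and R\"osch \cite{CNR}.

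Section \ref{S2} collects the functional tools and Section \ref{S3} treats the state equation. Optimal controls are constructed in Section \ref{S4}. Sections \ref{S5}, \ref{S6} and \ref{S7} contain the first-order, second-order and global conditions. The two sharpness results close Section \ref{S7}.

\section{Function spaces and basic inequalities}\label{S2}

\subsection{Solenoidal spaces}
Let $\HH$ and $\VV$ be the closures of the solenoidal fields of $C_c^\infty(\Omega)^3$ in $L^2$ and $H^1$, and put $\DD=\VV\cap H^2(\Omega)^3$. We denote the norm of $L^k(\Omega)$ by $\|\cdot\|_k$, and set
\[
(g,v)=\int_\Omega g\cdot v\,dx,\qquad\|v\|_\VV=\|\nabla v\|_2,\qquad N_k(g)=\|g\|_{L^\infty(0,T;L^k(\Omega))}.
\]
The constants $C_P,C_S$ are such that $\|v\|_2\le C_P\|v\|_\VV$ and $\|v\|_6\le C_S\|v\|_\VV$ on $\VV$. The orthogonal projection onto $\HH$ is $\mathbb P$, and $\mathsf A=-\mathbb P\Delta:\DD\to\HH$ is the Stokes operator. The following assumption is in force throughout.

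\begin{assumption}\label{ass}
$u_0\in\VV\cap H^{1+\sigma}(\Omega)^3$ for some $\sigma\in[s_r-1,\frac12)$.
\end{assumption}

We define
\[
q=\frac6{1-2\sigma},\qquad\frac1p=\frac23+\frac1q,\qquad\XX=\VV\cap L^q(\Omega)^3,\qquad\mathcal Z=H^1(0,T;\XX).
\]
The lower bound on $\sigma$ means that $q\ge\max\{6,\frac32(r-1)\}$. Consequently,
\begin{equation}\label{exps}
\frac65\le p<\frac32,\qquad\frac qr\ge p,\qquad q\ge r+1 .
\end{equation}
For $r>5$ and $\sigma=s_r-1$, the $L^q$ norm is invariant under the scaling $u\mapsto\rho^{2/(r-1)}u(\rho x,t)$, which balances $\Delta u_t$ and $f(u)$.

\subsection{Inequalities for the damping term}
The map $f$ is of class $C^1$ on $\R^3$, and of class $C^2$ if $r>2$. The matrix $f'(y)$ is symmetric, with $|f'(y)|\le r|y|^{r-1}$. For $y\ne0$ and $e=y/|y|$,
\begin{equation}\label{f2}
f''(y)[h,h]=(r-1)|y|^{r-2}\Big\{\big((r-3)(e\cdot h)^2+|h|^2\big)e+2(e\cdot h)h\Big\}.
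\end{equation}
Put $\mathcal R(y,h)=f(y+h)-f(y)-f'(y)h$. This remainder vanishes if $r=1$.

\begin{lemma}
For $y,z,h\in\R^3$ with $h\neq0$,
\begin{align}
(f(y)-f(z))\cdot(y-z)&\ge\tfrac12\big(|y|^{r-1}+|z|^{r-1}\big)|y-z|^2,&&r\ge1,\label{mono}\\
|\mathcal R(y,h)|&\le\tfrac12r(r-1)\max\{|y|,|y+h|\}^{r-2}|h|^2,&&r\ge2,\label{Rbig}\\
|\mathcal R(y,h)|&\le4\max\{|y|,|h|\}^{r-2}|h|^2,&&1<r<2.\label{Rsmall}
\end{align}
\end{lemma}

\begin{proof}
The two sides of \eqref{mono} differ by $\frac12(|y|^{r-1}-|z|^{r-1})(|y|^2-|z|^2)\ge0$.

For $|h|=1$ and $\tau=(e\cdot h)^2$, the vector in braces in \eqref{f2} has squared length $((r-1)\tau+1)^2+4\tau(1-\tau)$. If $1<r\le2$, this is at most $4-3(1-\tau)^2\le4$. If $r>2$, the vector differs from the one for $r=2$ by $(r-2)\tau e$. Hence, for all $h$,
\[
|f''(y)[h,h]|\le(r-1)\max\{r,2\}|y|^{r-2}|h|^2 .
\]
For $r>1$ we have $\mathcal R(y,h)=\int_0^1(1-s)f''(y+sh)[h,h]\,ds$. This remains true if $y+s_0h=0$ for some $s_0$, since $f(y+sh)=|s-s_0|^{r-1}(s-s_0)f(h)$ has an absolutely continuous derivative. Now \eqref{Rbig} is immediate, and \eqref{Rsmall} follows from
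\[
\int_0^1\big||y|-s|h|\big|^{r-2}ds\le\frac2{r-1}\max\{|y|,|h|\}^{r-2}\qquad(1<r<2).
\]
To verify this, use $|y|-s|h|\ge(1-s)|y|$ if $|h|\le|y|$. Otherwise factor out $|h|^{r-2}$ and use $\int_0^1|s-s_0|^{r-2}ds\le2/(r-1)$ for $s_0\in[0,1]$.
\end{proof}

\subsection{Linear and nonlinear operators}
On $\VV$ we use the forms
\begin{gather*}
\fa(y,v)=(y,v)+\mu(\nabla y,\nabla v),\qquad\fc(y,v)=\alpha(y,v)+\nu(\nabla y,\nabla v),\\
\fb(y,z,v)=((y\cdot\nabla)z,v).
\end{gather*}
They are bounded, and
\begin{equation}\label{b}
\fb(y,z,v)=-\fb(y,v,z),\qquad|\fb(y,z,v)|\le C_S\|y\|_\VV\|z\|_\VV\|v\|_3 .
\end{equation}
For $g\in L^{6/5}$ define $\mathsf Gg\in\VV$ by $\fa(\mathsf Gg,v)=(g,v)$ for all $v\in\VV$. By Cattabriga's theorem \cite[Theorem IV.6.1]{Ga}, the solution operator of the no-slip Stokes problem is bounded from $L^k$ to $W^{2,k}$ for $1<k<\infty$. Applying it to the force $\mu^{-1}(g-\mathsf Gg)$ gives $\|\mathsf Gg\|_{W^{2,k}}\le C\|g\|_k$ for $\frac65\le k\le2$. Since $W^{2,p}\hookrightarrow L^q$, the operators $\mathsf G:L^p\to\XX$ and $\mathsf G:L^2\to\DD$ are bounded. Set
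\[
\mathcal F(v)=-\frac\nu\mu v+\mathsf G\Big[\Big(\frac\nu\mu-\alpha\Big)v-(v\cdot\nabla)v-\beta f(v)\Big],\qquad
(\mathcal KU)(t)=\int_0^t\mathsf GU(s)\,ds .
\]

\begin{lemma}\label{F}
The map $\mathcal F:\XX\to\XX$ is of class $C^1$. It is Lipschitz on bounded sets, both as a map of $\XX$ and as a map of $\DD$. The operator $\mathcal K:\mathcal U\to C([0,T];\XX)$ is compact.
\end{lemma}

\begin{proof}
By the growth of $f'$, the superposition operator $f:L^q\to L^{q/r}$ is $C^1$, with derivative bounded on bounded sets. The bilinear map $(y\cdot\nabla)z$ is bounded from $\VV\times\VV$ to $L^{3/2}$. Both target spaces embed in $L^p$ by \eqref{exps}. The assertion on $\DD$ follows from $\DD\hookrightarrow L^\infty$. Finally, $\mathcal K$ is bounded into $H^1(0,T;\DD)$ and $\DD\hookrightarrow\XX$ is compact, so the Arzel\`a--Ascoli theorem applies.
\end{proof}

\subsection{An anisotropic embedding}
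Let $Z\in C^\infty(\overline\Omega)^3$ be tangent to $\partial\Omega$. Its flow $\Phi_h$ is a group of diffeomorphisms of $\overline\Omega$. From $v\circ\Phi_h-v=\int_0^h(Z\cdot\nabla v)\circ\Phi_s\,ds$ we obtain
\begin{equation}\label{flow}
\|v\circ\Phi_h-v\|_{H^j}\le C|h|\,\|v\|_{H^{j+1}},\qquad j=0,1,\quad|h|\le1 .
\end{equation}
We write $\omega_Z(v,h)=\|v\circ\Phi_h-v\|_{H^1}$.

\begin{lemma}\label{emb}
Let $0<\sigma<\frac12$. There are finitely many tangential fields $Z_j$ such that the seminorm
\[
[v]_\sigma^2=\sum_j\int_0^1\omega_{Z_j}(v,h)^2\,\frac{dh}{h^{1+2\sigma}}
\]
satisfies $[v]_\sigma\le C\|v\|_{H^{1+\sigma}}$ for $v\in H^{1+\sigma}$, and $\|v\|_q\le C(\|v\|_{H^1}+[v]_\sigma)$ for $v\in H_0^1$.
\end{lemma}

\begin{proof}
If $v=v_1+v_2$, then \eqref{flow} gives $\omega_Z(v,h)\le C(\|v_1\|_{H^1}+h\|v_2\|_{H^2})$. So $\omega_Z$ is dominated by the $K$-functional of the pair $(H^1,H^2)$. The first inequality follows, for any choice of fields, from $(H^1,H^2)_{\sigma,2}=H^{1+\sigma}$ \cite[Chapter 1]{LM}.

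For the second, let $g\in H^1(\R^3)$ have compact support, and write $x=(x',x_3)$ and $\gamma=\frac12-\frac1q=\frac{1+\sigma}3$. We use in turn $\dot H^{2\gamma}(\R^2)\hookrightarrow L^q(\R^2)$, Minkowski's inequality and $\dot H^\gamma(\R)\hookrightarrow L^q(\R)$:
\[
\|g\|_{L^q}\le C\big\||D'|^{2\gamma}g\big\|_{L^q_{x_3}L^2_{x'}}\le C\big\||D'|^{2\gamma}g\big\|_{L^2_{x'}L^q_{x_3}}\le C\big\||\xi_3|^\gamma|\xi'|^{2\gamma}\widehat g\big\|_{L^2}.
\]
Since $2\gamma=1-\gamma+\sigma$, the last multiplier is at most $|\xi||\xi'|^\sigma$. Moreover, $\int_0^\infty|e^{\mathrm ih\xi_i}-1|^2h^{-1-2\sigma}dh$ is a positive multiple of $|\xi_i|^{2\sigma}$. Plancherel's theorem yields
\begin{equation}\label{flat}
\|g\|_{L^q}^2\le C\|g\|_{H^1}^2+C\sum_{i=1}^2\int_0^1\|g(\cdot+he_i)-g\|_{H^1}^2\,\frac{dh}{h^{1+2\sigma}} .
\end{equation}

Let $Q_\rho=(-\rho,\rho)^3$. Cover $\overline\Omega$ by finitely many sets $\Psi_k(Q_1)$, where $\Psi_k$ is a smooth chart defined near $\overline Q_3$ and $Q_3\cap\Psi_k^{-1}(\Omega)$ is either $Q_3$ or $Q_3\cap\{x_3>0\}$. Fix $\zeta\in C_c^\infty(Q_3)$ with $\zeta=1$ on $Q_2$. For $i=1,2$, let $Z_{k,i}$ be the push-forward of $\zeta e_i$ by $\Psi_k$. This field is tangential, and its flow satisfies $\Phi_h(\Psi_k(x))=\Psi_k(x+he_i)$ for $x\in Q_1$ and $0<h\le1$.

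Extend $v$ by zero, take a partition of unity $\chi_k\in C_c^\infty(\Psi_k(Q_1))$ on $\overline\Omega$, and put $g_k=(\chi_kv)\circ\Psi_k$. The product rule for differences gives
\[
\|g_k(\cdot+he_i)-g_k\|_{H^1}\le C\big(\omega_{Z_{k,i}}(v,h)+h\|v\|_{H^1}\big).
\]
It remains to apply \eqref{flat} to $g_k$ and sum over $k$.
\end{proof}

\section{Well-posedness in bounded domains}\label{S3}

\begin{definition}
A \emph{solution} of \eqref{state} is a function $u\in\mathcal Z$ with $u(0)=u_0$ such that, for a.e.\ $t$,
\begin{equation}\label{weak}
\fa(u_t,v)+\fc(u,v)+\fb(u,u,v)+\beta(f(u),v)=(U,v)\qquad\text{for all }v\in\VV .
\end{equation}
It is \emph{strong} if $u\in H^1(0,T;\DD)$.
\end{definition}

By \eqref{exps}, $f(u)\in L^{6/5}$ and $u\in C([0,T];L^{r+1})$. Thus \eqref{weak} is meaningful, and $u$ is a weak solution in the sense of \cite{Ku}. Equation \eqref{weak} is the ordinary differential equation $u_t=\mathcal F(u)+\mathsf GU$, a familiar way of viewing Voigt models \cite{LT}. The difficulty is to bound $\|u(t)\|_q$ when $q>6$. We begin with a version of translation that preserves $\VV$.

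\subsection{Solenoidal tangential differences}
For a tangential field $Z$ with flow $\Phi_h$, consider the Piola transform
\[
\mathsf T_hv=\mathsf M_h\,(v\circ\Phi_h),\qquad\mathsf M_h=(\det D\Phi_h)(D\Phi_h)^{-1}.
\]
The chain rule gives $\mathsf T_{-h}=\mathsf T_h^{-1}$, and the Piola identity gives $\nabla\cdot\mathsf T_hv=(\det D\Phi_h)(\nabla\cdot v)\circ\Phi_h$. Since $\Phi_h$ preserves $\partial\Omega$, the operator $\mathsf T_h$ maps $\VV$ onto $\VV$. For $|h|\le1$ it is uniformly bounded on $\VV$ and on each $L^k$.

\begin{lemma}\label{piola}
For $|h|\le1$ and $y,v\in\XX$,
\begin{align}
\|\mathsf T_hv-v\circ\Phi_h\|_{H^1}+\|\mathsf T_hv-v\|_2&\le C|h|\,\|v\|_\VV,\label{P1}\\
|\fa(y,\mathsf T_{-h}v)-\fa(\mathsf T_hy,v)|+|\fc(y,\mathsf T_{-h}v)-\fc(\mathsf T_hy,v)|&\le C|h|\,\|y\|_\VV\|v\|_\VV,\label{P2}\\
|\fb(y,y,\mathsf T_{-h}v)-\fb(\mathsf T_hy,\mathsf T_hy,v)|&\le C|h|\,\|y\|_\VV^2\|v\|_\VV,\label{P3}\\
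|(f(y),\mathsf T_{-h}v)-(f(\mathsf T_hy),v)|&\le C|h|\int_\Omega|\mathsf T_hy|^r|v|\,dx.\label{P4}
\end{align}
\end{lemma}

\begin{proof}
The matrices $\mathsf M_h^{\pm1}$ and $(D\Phi_h)^{\pm1}$ equal $I+O(h)$ in $C^1(\overline\Omega)$, and $\det D\Phi_h=1+O(h)$. Together with \eqref{flow}, this proves \eqref{P1}. From $y\circ\Phi_h=\mathsf M_h^{-1}\mathsf T_hy$ we also obtain the pointwise bounds
\begin{gather*}
|y\circ\Phi_h-\mathsf T_hy|\le C|h||\mathsf T_hy|,\qquad|f(y\circ\Phi_h)-f(\mathsf T_hy)|\le C|h||\mathsf T_hy|^r,\\
|(\nabla y)\circ\Phi_h-\nabla\mathsf T_hy|\le C|h|\big(|\mathsf T_hy|+|\nabla\mathsf T_hy|\big).
\end{gather*}
They hold as well with $(\mathsf T_{-h}v,v)$ in place of $(y,\mathsf T_hy)$. Substitute $x\mapsto\Phi_h(x)$ in each integral that contains $\mathsf T_{-h}v$, and insert these bounds. This gives \eqref{P4} directly, and \eqref{P2}--\eqref{P3} by the H\"older and Sobolev inequalities.
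\end{proof}

\begin{proposition}\label{apriori}
Let $\|U\|\le R$, and let $u$ be a solution on $[0,T']$, where $T'\le T$. Then $\sup_{t\le T'}\|u(t)\|_\XX\le C$, with $C$ depending only on $R$, $\|u_0\|_{H^{1+\sigma}}$, $\sigma$, $T$, $\Omega$ and the parameters in \eqref{state}.
\end{proposition}

\begin{proof}
Taking $v=u$ in \eqref{weak} bounds $\sup_t\|u\|_\VV$ and $\int_0^{T'}\|u\|_{r+1}^{r+1}dt$. Since $u\in H^1(0,T';L^{r+1})$, the choice $v=u_t$ gives
\[
\fa(u_t,u_t)+\frac d{dt}\Big[\frac12\fc(u,u)+\frac\beta{r+1}\|u\|_{r+1}^{r+1}\Big]\le C\big(\|U\|_2+\|u\|_\VV^2\big)\|u_t\|_\VV .
\]
As $H^{1+\sigma}\hookrightarrow L^q\hookrightarrow L^{r+1}$, we conclude that
\begin{equation}\label{energy}
\sup_{t\le T'}\|u\|_\VV+\int_0^{T'}\big(\|u_t\|_\VV^2+\|u\|_{r+1}^{r+1}\big)dt\le C .
\end{equation}
If $\sigma=0$, then $\XX=\VV$ and the proof is complete.

Let $\sigma>0$, and let $Z$ be one of the fields of Lemma \ref{emb}. For $0<h\le1$ put $u^h=\mathsf T_hu$ and $z=u^h-u$. Test \eqref{weak} with $\mathsf T_{-h}z\in\VV$ and with $z\in\VV$, and subtract. Since $\fb(u^h,u^h,z)-\fb(u,u,z)=\fb(z,u,z)$, Lemma \ref{piola} yields
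\begin{multline*}
\frac12\frac d{dt}\fa(z,z)+\fc(z,z)+\fb(z,u,z)+\beta(f(u^h)-f(u),z)\\
\le Ch\big(\|u_t\|_\VV+\|u\|_\VV+\|u\|_\VV^2+\|U\|_2\big)\|z\|_\VV+Ch\int_\Omega|u^h|^r|z|\,dx .
\end{multline*}
By \eqref{mono}, the damping term on the left is at least $\frac\beta2\int_\Omega|u^h|^{r-1}|z|^2dx$. On the right we use
\[
Ch|u^h|^r|z|\le\frac\beta2|u^h|^{r-1}|z|^2+Ch^2|u^h|^{r+1}.
\]
Also $|\fb(z,u,z)|\le C\|z\|_\VV^2$ by \eqref{energy}. Therefore
\[
\frac d{dt}\fa(z,z)\le C\fa(z,z)+Ch^2\big(1+\|u_t\|_\VV^2+\|U\|_2^2+\|u\|_{r+1}^{r+1}\big).
\]
Gronwall's inequality, \eqref{energy} and \eqref{P1} give
\[
\omega_Z(u(t),h)\le C\big(\omega_Z(u_0,h)+h\big),\qquad0\le t\le T' .
\]
Hence $[u(t)]_\sigma\le C([u_0]_\sigma+1)$, and Lemma \ref{emb} bounds $\|u(t)\|_q$.
\end{proof}

\subsection{Global and strong solutions}

\begin{theorem}[Well-posedness]\label{wp}
Let $r\ge1$ and let Assumption \ref{ass} hold. For every $U\in\mathcal U$, system \eqref{state} has a unique solution $u_U\in\mathcal Z$. If $u_0\in\DD$, this solution is strong. The norm of $u_U$ in $\mathcal Z$, and in $H^1(0,T;\DD)$ when $u_0\in\DD$, is bounded on bounded sets of controls.
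\end{theorem}

\begin{proof}
By Lemma \ref{F} and the contraction principle, the equation
\begin{equation}\label{int}
u(t)=u_0+\int_0^t\mathcal F(u(s))\,ds+(\mathcal KU)(t)
\end{equation}
has a unique local solution in $\XX$, which continues as long as it stays bounded. Proposition \ref{apriori} makes it global, and the equation bounds $u_t$ in $L^2(0,T;\XX)$.

If $u_0\in\DD$, we may increase $\sigma$ so that $q\ge2r$. Then $\|f(u(t))\|_2\le C$ on $[0,T]$. Equation \eqref{int} also has a local solution in $\DD$, which equals $u$ by uniqueness. Since $\|(u\cdot\nabla)u\|_2\le C\|u\|_{H^2}\|u\|_\VV$, it satisfies $\|\mathcal F(u)\|_{H^2}\le C(1+\|u\|_{H^2})$. By Gronwall's inequality it stays bounded in $\DD$, and so exists on $[0,T]$. The equation then bounds $u_t$ in $L^2(0,T;\DD)$.
\end{proof}

\section{Existence of an optimal control}\label{S4}

Let $\mathcal S:\mathcal U\to\mathcal Z$, $\mathcal S(U)=u_U$, be the control-to-state operator.

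\begin{theorem}[Existence]\label{exist}
Let $r\ge1$. If $U_k\rightharpoonup U$ in $\mathcal U$, then $\mathcal S(U_k)\to\mathcal S(U)$ in $C([0,T];\XX)$. If $\lambda>0$ or $\Uad$ is bounded, then \textup{(OCP)} has a solution.
\end{theorem}

\begin{proof}
The states $\mathcal S(U_k)$ take values in a bounded subset of $\XX$, on which $\mathcal F$ is Lipschitz. By \eqref{int}, Gronwall's inequality and the compactness of $\mathcal K$,
\[
\|\mathcal S(U_k)-\mathcal S(U)\|_{C([0,T];\XX)}\le C\|\mathcal K(U_k-U)\|_{C([0,T];\XX)}\to0 .
\]
In particular $\JJ$ is weakly sequentially lower semicontinuous. Under either hypothesis a minimizing sequence is bounded. Since $\Uad$ is weakly closed, any weak limit point of such a sequence is optimal.
\end{proof}

\section{First-order necessary conditions}\label{S5}

\subsection{The linearized and adjoint systems}
For a state $u$ define
\[
\ell_u(w,v)=\fc(w,v)+\fb(w,u,v)+\fb(u,w,v)+\beta(f'(u)w,v).
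\]
Since $q\ge\frac32(r-1)$, we have $f'(u)\in C([0,T];L^{3/2})$. Hence $\ell_u$ is a bounded form on $\VV\times\VV$ that depends continuously on $t$.

\begin{proposition}\label{diff}
For every $r\ge1$, the map $\mathcal S:\mathcal U\to\mathcal Z$ is of class $C^1$. With $u=u_U$, the derivative $w=\mathcal S'(U)V$ is the solution of
\begin{equation}\label{lin}
\fa(w_t,v)+\ell_u(w,v)=(V,v)\quad(v\in\VV),\qquad w(0)=0 .
\end{equation}
The operator $\mathcal S'(U):\mathcal U\to C([0,T];\XX)$ is compact.
\end{proposition}

\begin{proof}
By Lemma \ref{F} and $\mathcal Z\hookrightarrow C([0,T];\XX)$, the map
\[
(u,U)\mapsto\big(u_t-\mathcal F(u)-\mathsf GU,\ u(0)-u_0\big)
\]
is $C^1$ from $\mathcal Z\times\mathcal U$ to $L^2(0,T;\XX)\times\XX$. Its partial derivative $w\mapsto(w_t-\mathcal F'(u)w,w(0))$ is an isomorphism, because linear differential equations in $\XX$ with continuous bounded coefficients are uniquely solvable. The implicit function theorem gives the first two assertions. Gronwall's inequality gives $\|w\|_{C([0,T];\XX)}\le C\|\mathcal KV\|_{C([0,T];\XX)}$, which implies the third.
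\end{proof}

The \emph{adjoint state} $\varphi=\varphi_U\in H^1(0,T;\VV)$ is defined by
\begin{equation}\label{adj}
-\fa(\varphi_t,v)+\ell_u(v,\varphi)=\kappa(\nabla(u-u_d),\nabla v)\quad(v\in\VV),\qquad\varphi(T)=0 .
\end{equation}
This is a linear differential equation in $\VV$ with continuous bounded coefficients and a right-hand side in $L^2(0,T;\VV)$. So $\varphi_U$ exists and is unique.

\begin{remark}\label{adjrem}
(i) If $u_d\in L^2(0,T;\XX)$, then $\varphi\in\mathcal Z$, and in particular $N_q(\varphi)<\infty$. Indeed, \eqref{adj} can be written as the linear equation in $\XX$
\[
-\varphi_t=-\frac\nu\mu\varphi+\mathsf G\Big[\Big(\frac\nu\mu-\alpha\Big)\varphi-\sum_{j}\varphi_j\nabla u_j+(u\cdot\nabla)\varphi-\beta f'(u)\varphi\Big]+\frac\kappa\mu(I-\mathsf G)(u-u_d).
\]
(ii) Given $U$ and any $\varphi\in H^1(0,T;\VV)$ with $\varphi(T)=0$, the Riesz theorem provides a target $u_d\in L^2(0,T;\VV)$ for which \eqref{adj} holds. We use this to construct examples.
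\end{remark}

\subsection{The variational inequality}

\begin{theorem}[First-order conditions]\label{foc}
Let $r\ge1$ and let Assumption \ref{ass} hold. Then $\JJ\in C^1(\mathcal U)$, and its gradient is $\varphi_U+\lambda U$. Every local minimizer $\tU$ of \textup{(OCP)} satisfies
\begin{equation}\label{VI}
\int_{\Omega_T}(\varphi_{\tU}+\lambda\tU)\cdot(U-\tU)\,dx\,dt\ge0\qquad\text{for all }U\in\Uad .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{diff}, $\JJ$ is $C^1$ and
\[
\JJ'(U)V=\int_0^T\big[\kappa(\nabla(u-u_d),\nabla w)+\lambda(U,V)\big]dt .
\]
Take $v=w$ in \eqref{adj} and $v=\varphi$ in \eqref{lin}, and integrate by parts in time. This shows that the first term equals $\int_0^T(\varphi,V)\,dt$. The convexity of $\Uad$ gives \eqref{VI}.
\end{proof}

We call $\tU\in\Uad$ \emph{stationary} if it satisfies \eqref{VI}. From now on we write $\tu=u_{\tU}$, $\varphi=\varphi_{\tU}$ and $d=\varphi+\lambda\tU$. For the box \eqref{box}, inequality \eqref{VI} says that, almost everywhere,
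\begin{equation}\label{sign}
\tU_i=U_{\min,i}\ \text{ where }d_i>0,\qquad\tU_i=U_{\max,i}\ \text{ where }d_i<0;
\end{equation}
see \cite[Lemma 2.26]{Tr}. If $\lambda>0$, then $\tU$ is the pointwise projection of $-\varphi/\lambda$ onto $[U_{\min},U_{\max}]$. We make no pointwise claim for the solenoidal box, since pointwise variations do not preserve the divergence constraint.

The remaining results rest on the following identity, which is the one used in \cite{AA} and \cite[Section 7]{Ku}.

\begin{lemma}
Let $U,\tU\in\mathcal U$, $\hU=U-\tU$ and $\hu=u_U-\tu$. Then
\begin{equation}\label{id}
\begin{aligned}
\JJ(U)-\JJ(\tU)={}&\JJ'(\tU)\hU+\frac\kappa2\|\nabla\hu\|^2+\frac\lambda2\|\hU\|^2\\
&-\int_0^T\fb(\hu,\hu,\varphi)\,dt-\beta\int_{\Omega_T}\mathcal R(\tu,\hu)\cdot\varphi\,dx\,dt .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two state equations gives $\hu(0)=0$ and
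\[
\fa(\hu_t,v)+\ell_{\tu}(\hu,v)=(\hU,v)-\fb(\hu,\hu,v)-\beta(\mathcal R(\tu,\hu),v).
\]
Take $v=\varphi$ and integrate in time. By \eqref{adj}, the left side becomes $\kappa\int_0^T(\nabla(\tu-u_d),\nabla\hu)\,dt$. Insert this into the expansion of the two squares in $\JJ(U)$.
\end{proof}

\section{Second-order conditions}\label{S6}

\subsection{The second variation}
Define
\[
f_2(y;h)=\begin{cases}
f''(y)[h,h],&y\ne0,\\
2|h|h,&y=0,\ r=2,\\
0,&y=0,\ r\ne2 .
\end{cases}
\]
For $1<r<2$ put $\Theta=|\tu|^{r-2}|\varphi|$, with $\Theta=0$ where $\varphi=0$ and $\Theta=\infty$ where $\tu=0\ne\varphi$. We consider the hypothesis
\begin{equation}\label{H}
r=1,\quad\text{or}\quad r\ge2,\quad\text{or}\quad1<r<2\ \text{ and }\ \Theta\in L^1(0,T;L^{3/2}(\Omega)).\tag{H}
\end{equation}
For $V\in\mathcal U$ and $w=\mathcal S'(\tU)V$, set
\[
\mathcal Q(V)=\kappa\|\nabla w\|^2+\lambda\|V\|^2-2\int_0^T\fb(w,w,\varphi)\,dt-\beta\int_{\Omega_T}f_2(\tu;w)\cdot\varphi\,dx\,dt .
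\]

\begin{lemma}\label{exp}
\textup{(i)} Under \eqref{H}, $\mathcal Q$ is finite and continuous on $\mathcal U$. If $\tau_k\to0^+$ and $V_k\rightharpoonup V$, then
\[
\frac2{\tau_k^2}\Big[\JJ(\tU+\tau_kV_k)-\JJ(\tU)-\tau_k\JJ'(\tU)V_k\Big]-\lambda\|V_k\|^2\longrightarrow\mathcal Q(V)-\lambda\|V\|^2 .
\]
\textup{(ii)} If $1<r<2$, then, whether or not \eqref{H} holds,
\[
\lim_{\tau\to0^+}\tau^{-r}\Big[\JJ(\tU+\tau V)-\JJ(\tU)-\tau\JJ'(\tU)V\Big]=-\beta\int_{\{\tu=0\}}f(w)\cdot\varphi\,dx\,dt .
\]
\end{lemma}

\begin{proof}
By Proposition \ref{diff}, $w_k=\tau_k^{-1}(\mathcal S(\tU+\tau_kV_k)-\tu)$ tends to $w$ in $C([0,T];\XX)$. In \eqref{id}, only the damping term needs attention. It suffices to prove its convergence along subsequences with $\tau_k\le1$ and $\sum_kN_q(w_k-w)<\infty$. Then $w_k\to w$ a.e., and
\[
|w_k|\le g:=|w|+\sum_j|w_j-w|\in L^\infty(0,T;L^q).
\]

(i) We have $2\tau_k^{-2}\mathcal R(\tu,\tau_kw_k)\cdot\varphi\to f_2(\tu;w)\cdot\varphi$ a.e. Where $\tu\ne0$, this is Taylor's formula. Where $\tu=0$ and $r>1$, it follows from $\mathcal R(0,\tau h)=\tau^rf(h)$; note that for $1<r<2$, hypothesis \eqref{H} forces $\varphi=0$ a.e.\ on this set.

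For $r\ge2$, inequality \eqref{Rbig} gives the majorant $r(r-1)(|\tu|+g)^r|\varphi|$, which is integrable because $q/r\ge\frac65$. For $1<r<2$, inequality \eqref{Rsmall} gives the majorant $8\Theta g^2$, which is integrable by \eqref{H}. Dominated convergence proves the limit. The same majorants apply to $f_2(\tu;w_k)\cdot\varphi$ whenever $w_k\to w$ as above. This proves that $\mathcal Q$ is finite and continuous.

(ii) Take $V_k=V$. The functions $\tau_k^{-r}\mathcal R(\tu,\tau_kw_k)$ tend a.e.\ to $f(w)$ where $\tu=0$, and to zero elsewhere. By \eqref{Rsmall} they are bounded by $4g^r$. The quadratic terms in \eqref{id} are $O(\tau_k^2)=o(\tau_k^r)$.
\end{proof}

\subsection{Local optimality}
The \emph{critical cone} at a stationary control $\tU$ is
\[
\mathcal C(\tU)=\big\{V\in\overline{\R_+(\Uad-\tU)}:\ \JJ'(\tU)V=0\big\}.
\]

\begin{theorem}[Second-order conditions]\label{soc}
Let Assumption \ref{ass} hold, and let $\tU$ be a stationary control satisfying \eqref{H}.
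\begin{enumerate}
\item[(i)] Suppose that $\lambda>0$ and $\mathcal Q(V)>0$ for all $V\in\mathcal C(\tU)\setminus\{0\}$. Then there are $\vartheta,\delta>0$ such that
\begin{equation}\label{growth}
\JJ(U)\ge\JJ(\tU)+\frac\vartheta2\|U-\tU\|^2
\end{equation}
for all $U\in\Uad$ with $\|u_U-\tu\|\le\delta$, and in particular for all $U\in\Uad$ near $\tU$.
\item[(ii)] Let $\Uad$ be the box \eqref{box}. If \eqref{growth} holds with some $\vartheta\ge0$ for all $U\in\Uad$ near $\tU$, then $\mathcal Q(V)\ge\vartheta\|V\|^2$ on $\mathcal C(\tU)$.
\end{enumerate}
Thus, for the box and $\lambda>0$, local quadratic growth is equivalent to the positivity of $\mathcal Q$ on $\mathcal C(\tU)\setminus\{0\}$.
\end{theorem}

\begin{proof}
With Lemma \ref{exp} at hand we can follow the usual scheme; see \cite{CT}, and \cite{CT2} for neighborhoods defined through the state.

(i) If the claim fails, there are $U_k\in\Uad$ with $\|u_{U_k}-\tu\|\le1/k$ and
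\begin{equation}\label{contra}
\JJ(U_k)<\JJ(\tU)+\frac{\tau_k^2}{2k},\qquad\tau_k:=\|U_k-\tU\|>0 .
\end{equation}
Since $\JJ(U_k)\ge\frac\lambda2\|U_k\|^2$, the sequence $U_k$ is bounded. By Theorem \ref{exist} its states are relatively compact in $C([0,T];\XX)$, so they converge to $\tu$ in that space. The last two terms of \eqref{id} then tend to zero. Using \eqref{VI}, we find $\lambda\tau_k^2\le\tau_k^2/k+o(1)$, and hence $\tau_k\to0$.

Along a subsequence, $V_k=(U_k-\tU)/\tau_k$ converges weakly to some $V$ with $\|V\|\le1$, which lies in the closed convex cone $\overline{\R_+(\Uad-\tU)}$. By \eqref{VI}, \eqref{contra} and the differentiability of $\JJ$, we have $0\le\JJ'(\tU)V_k\le o(1)$. Thus $V\in\mathcal C(\tU)$. Lemma \ref{exp}(i), \eqref{VI} and \eqref{contra} give
\[
\mathcal Q(V)+\lambda(1-\|V\|^2)\le0 .
\]
This is impossible both for $V\ne0$ and for $V=0$.

(ii) Let $V\in\mathcal C(\tU)$. Then $V_i\ge0$ where $\tU_i=U_{\min,i}$, and $V_i\le0$ where $\tU_i=U_{\max,i}$. By \eqref{sign}, $d_iV_i\ge0$ a.e., so $\JJ'(\tU)V=0$ implies $d_iV_i=0$ a.e. Let $\Pi$ be the pointwise projection onto the box, and put $V^n=n(\Pi(\tU+V/n)-\tU)$. Then $|V^n_i|\le|V_i|$ and $V^n\to V$ a.e. Hence $V^n\to V$ in $\mathcal U$ and $\JJ'(\tU)V^n=0$. Moreover, $\tU+\tau V^n\in\Uad$ for $0\le\tau\le1/n$. Lemma \ref{exp}(i) gives $\mathcal Q(V^n)\ge\vartheta\|V^n\|^2$, and we let $n\to\infty$.
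\end{proof}

\section{Global optimality conditions}\label{S7}

\subsection{Criteria in terms of the adjoint state}
For $r\ge2$ and $\lambda>0$ put
\[
\theta=\frac{r-2}{r-1},\qquad\Lambda=\frac4\beta\max\Big\{K,\ C_P\sqrt{\frac\kappa\lambda}\Big\},\qquad
K=\begin{cases}C_SN_3(\tu),&2\le r<3,\\(4C_P^{\,r-3}/\beta)^{1/(r-2)},&r\ge3.\end{cases}
\]

\begin{theorem}[Global optimality]\label{goc}
Let Assumption \ref{ass} hold, and let $\tU$ be stationary. Define $\Gamma$ by any of the following formulas that applies.
\begin{enumerate}
\item[(a)] If $r=1$, let $\Gamma=0$.
\item[(b)] If $1<r<2$, let $\Gamma=8C_S^2N_{3/2}(\Theta)$.
\item[(c)] If $r\ge2$, $\frac32\le l\le6$, $\frac1k+\frac1l=\frac23$ and $M:=\sup_{U\in\Uad}N_k(|u_U|^{r-2})<\infty$, let $\Gamma=2r(r-1)C_S^2MN_l(\varphi)$.
\item[(d)] If $r\ge2$ and $\lambda>0$, let $\Gamma=r(r-1)C_S^{2/(r-1)}\Lambda^\theta N_{3(r-1)/2}(\varphi)$.
\end{enumerate}
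Suppose that
\[
\varrho:=\frac{2C_SN_3(\varphi)+\beta\Gamma}\kappa\le1 .
\]
Then $\tU$ is a global minimizer of \textup{(OCP)}. More precisely, for all $U\in\Uad$,
\begin{equation}\label{gg}
\JJ(U)\ge\JJ(\tU)+\frac{1-\varrho}2\Big(\kappa\|\nabla(u_U-\tu)\|^2+\lambda\|U-\tU\|^2\Big).
\end{equation}
The global minimizer is unique if $\varrho<1$ and either $\lambda>0$ or $\Uad\subset L^2(0,T;\HH)$.
\end{theorem}

\begin{proof}
Fix $U\in\Uad$, and write
\[
u=u_U,\quad m=\max\{|u|,|\tu|\},\quad X=\|\nabla\hu\|,\quad Y=\|\hU\|,\quad E=X^2+\frac\lambda\kappa Y^2 .
\]
By \eqref{id}, \eqref{VI} and \eqref{b},
\[
\JJ(U)-\JJ(\tU)\ge\frac\kappa2E-C_SN_3(\varphi)X^2-\beta I,\qquad I:=\int_{\Omega_T}|\mathcal R(\tu,\hu)||\varphi|\,dx\,dt .
\]
So \eqref{gg} follows once we show that $I\le\frac12\Gamma E$. We shall use the inequality
\begin{equation}\label{weight}
\int_{\Omega_T}|g||\hu|^2dx\,dt\le C_S^2N_{3/2}(g)X^2 .
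\end{equation}
In case (a), $I=0$. In case (b), combine \eqref{Rsmall} with \eqref{weight} for $g=\Theta$. In case (c), combine \eqref{Rbig} with \eqref{weight} and $N_{3/2}(m^{r-2}\varphi)\le2MN_l(\varphi)$.

In case (d), let $D=\int_{\Omega_T}m^{r-1}|\hu|^2dx\,dt$, which is finite by \eqref{exps}. We claim that
\begin{equation}\label{D}
D\le\Lambda E .
\end{equation}
Testing the difference of the state equations with $\hu$ gives
\[
\frac12\frac d{dt}\fa(\hu,\hu)+\fc(\hu,\hu)+\beta(f(u)-f(\tu),\hu)=(\hU,\hu)+\fb(\hu,\hu,\tu).
\]
We integrate, use $\hu(0)=0$ and \eqref{mono}, and discard the contributions of $\fa$ and $\fc$. This yields
\begin{equation}\label{D1}
D\le\frac4\beta\max\{C_PXY,\ B\},\qquad B:=\int_{\Omega_T}|\tu||\hu||\nabla\hu|\,dx\,dt .
\end{equation}
If the maximum is $C_PXY$, then \eqref{D} follows from $XY\le\sqrt{\kappa/\lambda}\,E$. Suppose that it is $B$. For $2\le r<3$ we use $B\le C_SN_3(\tu)X^2$. For $r\ge3$, H\"older's inequality gives
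\[
B\le X\Big(\int_{\Omega_T}m^2|\hu|^2dx\,dt\Big)^{1/2}\le X\,D^{\frac1{r-1}}(C_PX)^{\frac{r-3}{r-1}} .
\]
Inserting this in \eqref{D1} and solving for $D$, we obtain
\[
D\le(4/\beta)^{\frac{r-1}{r-2}}C_P^{\frac{r-3}{r-2}}X^2=\frac4\beta KX^2 .
\]
This proves \eqref{D}. Finally, by H\"older's inequality and \eqref{weight},
\[
\int_{\Omega_T}m^{r-2}|\hu|^2|\varphi|\,dx\,dt\le D^\theta\Big(\int_{\Omega_T}|\varphi|^{r-1}|\hu|^2dx\,dt\Big)^{\frac1{r-1}}\le\Lambda^\theta C_S^{\frac2{r-1}}N_{3(r-1)/2}(\varphi)\,E ,
\]
and \eqref{Rbig} gives $I\le\frac12\Gamma E$.

If $\varrho<1$ and $U$ is also optimal, then \eqref{gg} gives $u_U=\tu$ and $\lambda(U-\tU)=0$. By \eqref{weak}, equal states imply $\mathbb P(U-\tU)=0$. Either hypothesis therefore gives $U=\tU$.
\end{proof}

\begin{corollary}\label{cor}
Let $r\ge3$. There is $c_0>0$, depending only on $\Omega$, $\beta$ and $r$, with the following property. If Assumption \ref{ass} holds and $0<\lambda\le\kappa$, then any stationary control satisfying \eqref{threshold} is the unique global minimizer of \textup{(OCP)}.
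\end{corollary}

\begin{proof}
We have $\Lambda\le C\sqrt{\kappa/\lambda}$ and $N_3(\varphi)\le CN_{3(r-1)/2}(\varphi)$, with $C=C(\Omega,\beta,r)$. In case (d) it follows that $\varrho\le C\kappa^{-1}(\kappa/\lambda)^{\theta/2}N_{3(r-1)/2}(\varphi)\le Cc_0$.
\end{proof}

\begin{remark}
Let $\Uad$ be bounded. By Theorem \ref{wp}, the number $M$ in (c) is finite for all $r\ge2$ and all $l$ if $u_0\in\DD$, and for $2\le r\le5$ and $l=6$ if $u_0\in\VV$. Up to the values of the constants, (a) and (c) are thus the criteria of \cite[Section 7]{Ku}, now valid in bounded domains for $r=1$ and every $r\ge2$. The norm of $\varphi$ in (d) is always finite if $r\le5$. For $r>5$ it is finite if $u_d\in L^2(0,T;\XX)$, by Remark \ref{adjrem}(i). For $r=2$ we have $\theta=0$, so $K$ plays no role. For $2<r<3$ we do not know whether the dependence on $N_3(\tu)$ can be removed.
\end{remark}

\subsection{Sharpness of the range of exponents}
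We show that the assumptions on $\Theta$ in Theorems \ref{soc} and \ref{goc} cannot be omitted.

\begin{theorem}\label{counter}
Let $1<r<2$, $u_0=0$, $\kappa>0$ and $\lambda\ge0$. There are a box \eqref{box} and a field $\varphi_1\in C^\infty(\overline{\Omega_T})^3$ with the following property. For every $\eps>0$ there is a target $u_d$ for which $\tU=0$ is stationary with adjoint state $\eps\varphi_1$, but is not a local minimizer. For small $\eps$, moreover, $\mathcal Q(V)\ge\lambda\|V\|^2$ for all $V\in\mathcal U$. The same holds for the corresponding solenoidal box.
\end{theorem}

\begin{proof}
Let $\phi$ be an eigenfunction of $\mathsf A$ with eigenvalue $\varsigma>0$; it is smooth on $\overline\Omega$. Take $\chi\in C_c^\infty(T/2,T)$ with $\chi\ge0$ and $\chi\not\equiv0$, and put $\varphi_1=\chi\phi$. Let $U_{\min,i}$ be $0$ where $\chi\phi_i>0$ and $-1$ elsewhere. Let $U_{\max,i}$ be $0$ where $\chi\phi_i<0$ and $1$ elsewhere.

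The control $\tU=0$ has the state $\tu=0$. By Remark \ref{adjrem}(ii), choose $u_d$ so that $\varphi=\eps\varphi_1$. Since $\varphi\cdot U\ge0$ for every $U$ in the box, $\tU$ is stationary.

Let $V=\mathbf 1_{(0,T/2)}\phi$. Then $\tau V$ is admissible and solenoidal for small $\tau>0$, and $\JJ'(0)V=0$. As $f'(0)=0$, the solution of \eqref{lin} is $w=y(t)\phi$, where
\[
(1+\mu\varsigma)y'+(\alpha+\nu\varsigma)y=\mathbf 1_{(0,T/2)},\qquad y(0)=0 .
\]
In particular $y>0$ on $(0,T]$. Lemma \ref{exp}(ii) gives
\[
\lim_{\tau\to0^+}\frac{\JJ(\tau V)-\JJ(0)}{\tau^r}=-\beta\eps\|\phi\|_{r+1}^{r+1}\int_0^Ty^r\chi\,dt<0 .
\]
Finally, $f_2(0;\cdot)=0$. So \eqref{b} gives $\mathcal Q\ge\lambda\|\cdot\|^2$ as soon as $2C_S\eps N_3(\varphi_1)\le\kappa$.
\end{proof}

\begin{remark}
For $r=2$ the same data give $\mathcal Q(V)-\mathcal Q(-V)=-4\beta\int_{\Omega_T}|w|w\cdot\varphi\,dx\,dt\ne0$. Hence $\mathcal Q$ is not a quadratic form, and $\JJ$ is not twice differentiable at $0$.
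\end{remark}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{sharp}
Let $r>2$ and $u_0=0$. There are $\delta_0,C_0>0$, depending only on $\Omega$, $T$ and the parameters in \eqref{state}, with the following property. Whenever $0<\lambda\le\delta_0\kappa$, there are a target $u_d$, a box \eqref{box} and a stationary control $\tU$ that is not a local minimizer, although
\[
N_\infty(\varphi)\le C_0\,\kappa\,(\lambda/\kappa)^{\frac{r-2}{2(r-1)}}
\]
and the number $\varrho$ of Theorem \ref{goc}\textup{(d)} is at most $C_0$. The same holds for the corresponding solenoidal box.
\end{theorem}

\begin{proof}
We use flows of large amplitude on a short time interval, for which the damping dominates both the convection and the viscosity. Let $\mathsf L=I+\mu\mathsf A$. For $S>0$ put $\mathcal Y=\{v\in H^1(0,S;\DD):v(0)=0\}$. For $0\le\eps\le1$ and $v\in\mathcal Y$ define
\begin{gather*}
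\mathcal E_\eps(v)=\mathsf Lv_s+\beta\mathbb Pf(v)+\eps^{r-2}\mathbb P(v\cdot\nabla)v+\eps^{r-1}(\nu\mathsf Av+\alpha v),\\
\mathcal G_\eps(v)=\frac12\int_0^S\|\mathcal E_\eps(v)\|_2^2\,ds .
\end{gather*}
Since $r>2$, we have $f\in C^2$, and $\mathcal Y\hookrightarrow C(\overline\Omega\times[0,S])$. Hence $\mathcal E_\eps:\mathcal Y\to L^2(0,S;\HH)$ and its first two derivatives in $v$ are jointly continuous in $(\eps,v)$. In particular,
\[
\mathcal G_0''(v)[w,w]=\int_0^S\Big(\|\mathsf Lw_s+\beta\mathbb Pf'(v)w\|_2^2+\beta\big(\mathcal E_0(v),f''(v)[w,w]\big)\Big)ds .
\]

\emph{Step 1: $\mathcal G_0$ is not convex for a suitable $S$.} Take a ball $B_0\Subset\Omega$, a function $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $B_0$, and $k=\sqrt{2/\mu}$. The field $\phi=\operatorname{curl}(k^{-1}\chi e^{kx_2}e_3)$ is solenoidal and compactly supported, so $\mathsf L\phi=\phi-\mu\Delta\phi$. On $B_0$ we have $\phi=e^{kx_2}e_1$ and $\mathsf L\phi=-\phi$. Let $\psi\in C_c^\infty(B_0)^3$ be solenoidal and nonzero. By \eqref{f2}, $y\cdot f''(y)[h,h]\ge(r-1)|y|^{r-1}|h|^2$. Therefore
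\[
(\mathsf L\phi,f''(\phi)[\psi,\psi])<0 .
\]
For $S_1>0$ and $0<\delta<1$, let $S=S_1+\delta$ and
\[
v_*(s)=\delta^{-1}(s-S_1)_+\,\phi,\qquad w_*(s)=\min\{s/S_1,1\}\,\psi .
\]
On $(0,S_1)$ we have $v_*=0$. On $(S_1,S)$ we have $w_*=\psi$ and $\mathcal E_0(v_*)=\delta^{-1}\mathsf L\phi+O(1)$. Since $f''$ is homogeneous of degree $r-2$,
\[
\mathcal G_0''(v_*)[w_*,w_*]=\frac{\|\mathsf L\psi\|_2^2}{S_1}+\frac\beta{r-1}(\mathsf L\phi,f''(\phi)[\psi,\psi])+O(\delta).
\]
Fix $S_1$ large and $\delta$ small, so that this number is negative.

\emph{Step 2: perturbation.} The derivative $\mathcal E_0'(v_*):\mathcal Y\to L^2(0,S;\HH)$ is an isomorphism, because inverting it amounts to solving a linear differential equation in $\DD$. By the implicit function theorem, the equation $\mathcal E_\eps(v)=W$ has a solution near $v_*$ that depends continuously on $(\eps,W)$ near $(0,\mathcal E_0(v_*))$. Solenoidal fields of $C_c^\infty(\Omega\times(0,S))^3$ are dense in $L^2(0,S;\HH)$. We can thus fix such a field $W$, numbers $c>0$ and $\eps_0\in(0,1]$, and a bounded family $v_\eps\in\mathcal Y$ with
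\[
\mathcal E_\eps(v_\eps)=W,\qquad\mathcal G_\eps''(v_\eps)[w_*,w_*]\le-c\qquad(0<\eps\le\eps_0).
\]
None of these choices depends on $\kappa$ or $\lambda$.

\emph{Step 3: rescaling.} Let $A_*=\int_0^S\|w_*\|_\VV^2\,ds$, and define $\eps$ by
\begin{equation}\label{eps}
\eps^{2(r-1)}=\frac{c\lambda}{2A_*\kappa}.
\end{equation}
For small $\delta_0\le1$ we have $\eps\le\eps_0$ and $t_0:=T-S\eps^{r-1}>0$. With $s=\eps^{1-r}(t-t_0)$, put
\[
u^\tau(t)=\eps^{-1}(v_\eps+\tau w_*)(s),\qquad U^\tau(t)=\eps^{-r}\mathcal E_\eps(v_\eps+\tau w_*)(s)\qquad(t_0\le t\le T),
\]
and extend both by zero to $[0,t_0)$. Substitution in \eqref{weak} shows that $u^\tau=\mathcal S(U^\tau)$.

The control $\tU:=U^0=\eps^{-r}W(s)$ is smooth, solenoidal and compactly supported in $\Omega_T$. By Remark \ref{adjrem}(ii), choose $u_d$ so that $\varphi=-\lambda\tU$. Then $\JJ'(\tU)=0$. The function $j(\tau)=\JJ(U^\tau)$ is of class $C^2$, with $j'(0)=0$ and
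\[
j''(0)=\eps^{r-3}\Big(\kappa A_*+\lambda\eps^{2-2r}\mathcal G_\eps''(v_\eps)[w_*,w_*]\Big)\le-\eps^{r-3}\kappa A_*<0 .
\]
The quotients $(U^\tau-\tU)/\tau$ converge strongly to some $V\in L^2(0,T;\HH)$, so Lemma \ref{exp}(i) gives $\mathcal Q(V)=j''(0)<0$. By continuity, $\mathcal Q(V^\sharp)<0$ for some bounded $V^\sharp\in L^2(0,T;\HH)$. Take the box with constant bounds $\pm(N_\infty(\tU)+1)$. For small $\tau>0$, the solenoidal control $\tU+\tau V^\sharp$ lies in this box and, again by Lemma \ref{exp}(i), has a smaller cost than $\tU$.

Finally, \eqref{eps} gives
\[
N_\infty(\varphi)=\lambda\eps^{-r}\sup|W|\le C\lambda(\kappa/\lambda)^{\frac r{2(r-1)}}=C\kappa(\lambda/\kappa)^{\theta/2}.
\]
Also $N_3(\tu)\le C\eps^{-1}\le C\sqrt{\kappa/\lambda}$. Hence $\Lambda\le C\sqrt{\kappa/\lambda}$ for every $r>2$, and $\varrho\le C$.
\end{proof}

\end{document}
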